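\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GSW}{\mathrm{GSW}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
{\bf\LARGE Lower Bounds for Deterministic Approximation of the\\[0.2cm] Generalized Sliced-Wasserstein Distance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The polynomial generalized sliced Wasserstein distance averages one-dimensional transport costs over random polynomials of degree $m$ in $d$ variables. Le et al.\ replace this average by a deterministic formula that is accurate for data with independent coordinates. We determine what a deterministic approximation costs when independence is dropped. Up to powers of $\log(1/\eps)$, and down to exponentially small $\eps$, the number of fixed projections needed to approximate the squared distance within $\eps$ is
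\[
\eps^{-2}\,d\,\log\big(2+\min\{m,d\}\log m\big).
\]
The lower bound allows arbitrary post-processing and free access to the means and covariances of the monomials. For adaptively chosen projections we prove the same lower bound with $\eps^{-1}$ in place of $\eps^{-2}$. The upper bound is attained by polynomials that can be stored and evaluated at a cost polynomial in $d$, $m$ and $1/\eps$.
\end{abstract}

\section{Introduction}
The sliced Wasserstein (SW) distance compares two probability measures through their one-dimensional linear projections. Kolouri et al.~\cite{kolouri} allow nonlinear projections, which gives the generalized sliced Wasserstein (GSW) distance. When the projections are homogeneous polynomials of odd degree $m$ in $d$ variables, GSW is an integral over a space of dimension $q=\binom{m+d-1}{m}$. Such integrals are usually estimated by Monte Carlo, whose error for a given pair of measures is studied in~\cite{nadjahi20,nietert}.

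Several works seek an alternative to random sampling. Nadjahi et al.~\cite{nadjahi21} deduce a closed-form approximation of SW from a conditional central limit theorem of Reeves~\cite{reeves}. Le et al.~\cite{le}, whose paper is our starting point, extend it to GSW and show that its error vanishes as $d\to\infty$ when the coordinates are independent. For linear slices there are also quasi-Monte Carlo rules~\cite{qmc}, spherical designs~\cite{clement} and control variates~\cite{leluc,douzal}. Gallegati et al.~\cite{apex} state a uniform guarantee for linear slices of empirical measures, with a number of directions proportional to an intrinsic dimension.

Less is known about how many projections are necessary. The minimax lower bound in~\cite{douzal} counts data points. For linear slices of order one, testing a quadrature rule on Dirac masses leads to the approximation of the ball by zonotopes, and lower bounds for this and related problems appear in~\cite{blm,lww}. At order two, which is the setting of~\cite{le}, that test gives nothing against the methods considered here, because the formula of~\cite{le} is exact on Dirac masses.

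\vspace{0.5em}\noindent
\textbf{Contribution.} We ask how far the approximation of~\cite{le} can be improved for general data if it may also use $L$ projections. The answer is governed by
\begin{equation}\label{eq:D}
D=D(d,m):=d\log\big(2+\min\{m,d\}\log m\big).
\end{equation}
Let $L_{\sf fix}(\eps)$ and $L_{\sf ad}(\eps)$ be the least numbers of fixed and of adaptively chosen projections with which a deterministic method approximates $\GSW^2$ within $\eps$ for all normalized measures (Definition~\ref{def:scheme}). For $e^{-cD}\le\eps\le c$ we prove
\[
\frac{cD}{\eps^2\log^9(1/\eps)}\le L_{\sf fix}(\eps)\le\frac{CD\log^5(1/\eps)}{\eps^2},
\qquad
L_{\sf ad}(\eps)\ge\frac{cD}{\eps\log^{3/2}(1/\eps)}.
\]
Monte Carlo needs $\mathcal O(\eps^{-2})$ projections for any one pair, whatever $d$ and $m$ are. The factor $D$ is thus the price of a deterministic guarantee. It can be exponentially smaller than $q$, and in fixed dimension it grows like $\log\log m$. To our knowledge, the lower bounds are new even for $m=1$. The point of the upper bound is its dependence on $m$, and the fact that it can be attained without the exponential memory that led Le et al.\ to turn from polynomials to neural networks.

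\vspace{0.5em}\noindent
\textbf{Organization.} Section~\ref{sec:back} sets up the problem, and Section~\ref{sec:poly} constructs the measures used in both lower bounds. Sections~\ref{sec:fix} and~\ref{sec:ad} treat fixed and adaptive projections. Section~\ref{sec:upper} gives the matching approximation, and Section~\ref{sec:conc} lists what remains open. The lemmas are proved in Appendix~\ref{app}.

\vspace{0.5em}\noindent
\textbf{Notation.} Unless stated otherwise, $d\ge3$ and $m\ge1$ is odd. The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural, $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\gamma_q=\mathcal N(0,q^{-1}I_q)$. For a Hilbert-valued function $f$, we put $\Var_\pi f=\int\|f-\int f\,d\pi\|^2d\pi$. Relative entropy is written $\KL$. A net of a set is always a subset of it.

\section{Backgrounds}\label{sec:back}
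\subsection{Generalized Sliced-Wasserstein Distance}
Let $U(x)=(x^\alpha)_{|\alpha|=m}\in\R^q$, and let $g^\theta(x)=\langle\theta,U(x)\rangle$ be the polynomial defining function. As in~\cite{le}, we set
\[
F_{\mu,\nu}(\theta)=W_2^2(g^\theta_\sharp\mu,g^\theta_\sharp\nu),\qquad
\GSW^2(\mu,\nu)=\int F_{\mu,\nu}\,d\gamma_q .
\]
Write $\bar U_\mu=\int U\,d\mu$ and $\Sigma_\mu=\int UU^\top d\mu$. We fix the scale by working in the class
\[
\mathcal M=\{\mu\text{ a probability measure on }\R^d:\ \tr\Sigma_\mu\le q\}.
\]
By H\"older's inequality, $\mathcal M$ contains the law of every $X$ with $\max_j\E X_j^{2m}\le1$. The triangle inequality through $\delta_0$ gives $\GSW\le2$ on $\mathcal M$. Moreover $F_{\mu,\nu}(\theta)\le2\theta^\top(\Sigma_\mu+\Sigma_\nu)\theta$, so $\int F_{\mu,\nu}^2d\gamma_q\le48$. Monte Carlo with $L$ projections therefore has root mean square error at most $7/\sqrt L$ for each pair.

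\subsection{Deterministic Approximations}
With $v_\mu=\tr\Sigma_\mu-\|\bar U_\mu\|^2$, the approximation of $\GSW^2$ proposed in~\cite{le} is
\begin{equation}\label{eq:le}
q^{-1}(\sqrt{v_\mu}-\sqrt{v_\nu})^2+q^{-1}\|\bar U_\mu-\bar U_\nu\|^2 .
\end{equation}
For independent centered coordinates with bounded moments of order $4m$, the error stated there for the distance is $\mathcal O(d^{-m/8})$.\footnote{The estimate $A(\mu_q)=\mathcal O(d^{m-1/2})$ in that proof supports only the exponent $\min\{m/8,1/4\}$. Nothing below depends on the exponent.} We consider the following larger class of methods.

\begin{definition}[Deterministic scheme]\label{def:scheme}
A scheme with $L$ projections receives $\bar U_\mu,\Sigma_\mu,\bar U_\nu,\Sigma_\nu$. For $l=1,\dots,L$, it selects $\theta_l\in\R^q$ and receives the exact value $F_{\mu,\nu}(\theta_l)$. It then outputs an arbitrary function of everything it has received. The projections are \emph{fixed} if they do not depend on the input, and \emph{adaptive} if each may be an arbitrary function of what was received before. The error of the scheme is the supremum of $|\text{output}-\GSW^2(\mu,\nu)|$ over $\mu,\nu\in\mathcal M$. We denote by $L_{\sf fix}(\eps)$ and $L_{\sf ad}(\eps)$ the least $L$ for which error at most $\eps$ is possible in the two cases.
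\end{definition}

Formula~\eqref{eq:le} is a scheme with $L=0$. An approximation of $\GSW$ within $\eps$, clipped to $[0,2]$ and squared, approximates $\GSW^2$ within $4\eps$. Our lower bounds therefore apply to the unsquared distance as well.

\subsection{Rank of Perturbed Identity Matrices}
We will use the following result of Alon.
\begin{theorem}[\cite{alon}, Theorem 9.3]\label{thm:alon}
Let $M^{-1/2}\le\eta<1/2$. A real $M\times M$ matrix with unit diagonal and off-diagonal entries in $[-\eta,\eta]$ has rank at least $c\log M/(\eta^2\log(1/\eta))$.
\end{theorem}
The upper bound also uses standard inequalities for Gaussian and empirical processes, for which we refer to~\cite{blmbook,vershynin}.

\section{Polynomial Defining Function}\label{sec:poly}
For $x,y\ne0$, put $u(x)=U(x)/\|U(x)\|$ and $\rho(x,y)=\langle u(x),u(y)\rangle$. Let
\[
\Omega=\{x\in\R^d:\|U(x)\|^2=q\},\qquad T_{d,m}=\{u(x):x\in\Omega\}.
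\]
Each ray from the origin meets $\Omega$ once. For $x,y\in\Omega$ and $\theta\sim\gamma_q$, the variables $g^\theta(x)$ and $g^\theta(y)$ are standard normal with correlation $\rho(x,y)$. The quantity~\eqref{eq:D} is the metric entropy of this process.

\begin{lemma}\label{lem:entropy}
Let $d\ge2$ and $m\ge1$.
\begin{itemize}
\item[(i)] For $0<\delta\le1/2$, the set $T_{d,m}$ has a $\delta$-net of size at most $\exp(CD\log(1/\delta))$.
\item[(ii)] There are $M\ge e^{cD}$ points $x_1,\dots,x_M\in\Omega$ with $|\rho(x_a,x_b)|\le0.99$ for all $a\ne b$.
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:entropy}. For $d=2$, the set $T_{2,m}$ is the curve of length of order $\log m$ through which Edelman and Kostlan~\cite{ek} derive Kac's count of real zeros. This is the source of the double logarithm.

Our hard measures are built from $\zeta_x=\frac12(\delta_x+\delta_{-x})$. Since $m$ is odd, $F_{\zeta_x,\zeta_y}(\theta)=(|g^\theta(x)|-|g^\theta(y)|)^2$. Hence, for $x,y\in\Omega$,
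\[
K(x,y):=\GSW^2(\zeta_x,\zeta_y)=2-2\kappa(\rho(x,y)),
\]
where $\kappa(\rho)=\E|ZZ'|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$ for standard normal $Z,Z'$ with correlation $\rho$. Because $\kappa''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$, we have
\begin{equation}\label{eq:taylor}
\kappa(\rho)=\sum_{i\ge0}a_i\rho^{2i},\qquad a_i>0,\qquad \sum_{i\ge0}a_i=1,\qquad b_k:=\sum_{i\ge k}a_i\ge ck^{-3/2}\quad(k\ge1).
\end{equation}
Writing $(Z,Z')$ in polar coordinates and inserting the Fourier series of $|\cos|$ also gives
\begin{equation}\label{eq:fourier}
\kappa(\cos\phi)=\frac8{\pi^2}+\frac{16}{\pi^2}\sum_{i\ge1}\frac{\cos2i\phi}{(4i^2-1)^2}.
\end{equation}

Transport costs are not additive under mixtures. They become exactly additive, at any prescribed finite set of projections, when the components are placed at well separated scales. For a finite $\Theta\subset\R^q$, let $\Omega_\Theta$ be the set of $x\in\Omega$ such that $g^\theta(x)\ne0$ for every nonzero $\theta\in\Theta$. It is dense in $\Omega$.

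\begin{proposition}\label{prop:super}
Let $\Theta\subset\R^q$ be finite, let $w$ be a finitely supported probability measure on $\Omega_\Theta^2$, and let $\delta>0$. There are finitely supported $\mu,\nu\in\mathcal M$ with $\bar U_\mu=\bar U_\nu=0$ such that
\begin{gather*}
\Sigma_\mu=\int U(x)U(x)^\top dw(x,y),\qquad \Sigma_\nu=\int U(y)U(y)^\top dw(x,y),\\
F_{\mu,\nu}(\theta)=\int(|g^\theta(x)|-|g^\theta(y)|)^2dw\quad(\theta\in\Theta),\qquad
\Big|\GSW^2(\mu,\nu)-\int K\,dw\Big|\le\delta .
\end{gather*}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:super}]
Write $w=\sum_{i=1}^nw_i\delta_{(x_i,y_i)}$. For $R>1$, put $p_i=w_iR^{-2mi}$ and $p_0=1-\sum_{i\ge1}p_i$, and define
\[
\mu=p_0\delta_0+\sum_{i=1}^np_i\zeta_{R^ix_i},\qquad \nu=p_0\delta_0+\sum_{i=1}^np_i\zeta_{R^iy_i}.
\]
The moment identities hold because $U$ is odd and homogeneous of degree $m$.

Couple the projected measures by matching $0$ with $0$, and $\pm R^{mi}|g^\theta(x_i)|$ with $\pm R^{mi}|g^\theta(y_i)|$. The cost is $\int(|g^\theta(x)|-|g^\theta(y)|)^2dw$, which does not depend on $R$ and bounds $F_{\mu,\nu}(\theta)$ from above. Suppose that none of the values $g^\theta(x_i),g^\theta(y_i)$ vanishes. Then for large $R$ both sequences of absolute values increase with $i$, so the coupling is monotone and hence optimal. This applies to every nonzero $\theta\in\Theta$ and to $\gamma_q$-almost every $\theta$. Dominated convergence as $R\to\infty$ gives the last assertion.
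\end{proof}

\section{Fixed Projections}\label{sec:fix}
\begin{theorem}\label{thm:fix}
If $e^{-cD}\le\eps\le c$, then
\[
L_{\sf fix}(\eps)\ge\frac{cD}{\eps^2\log^9(1/\eps)}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Let $\Theta=\{\theta_1,\dots,\theta_L\}$, with $L$ smaller than the stated bound. Let $V$ be the space of functions on $\Omega^2$ spanned by the products $|g^{\theta_l}(x)||g^{\theta_l}(y)|$ and by the entries of $U(x)U(x)^\top$ and $U(y)U(y)^\top$. It contains the constants and the functions $(|g^{\theta_l}(x)|-|g^{\theta_l}(y)|)^2$. Each element of $V$ is a sum of $L+2$ products $f(x)h(y)$. By Lemma~\ref{lem:rank} below, no element is within $\eps$ of $K$ on all of $\Omega^2$. By continuity, the same is true on $\Omega_\Theta^2$.

For finite $E\subset\Omega_\Theta^2$, consider the closed set of elements of $V$ that are within $\eps$ of $K$ on $E$. It is compact once $E$ is large enough for restriction to $E$ to be injective on $V$. These sets have empty intersection, so one of them is empty. For that $E$, duality in $\ell_\infty(E)$ gives a signed measure $\omega$ on $E$ of total variation one that annihilates $V$ and satisfies $\int K\,d\omega>\eps$.

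Since $1\in V$, both $w^+=2\omega^+$ and $w^-=2\omega^-$ are probability measures. They agree on $V$, and $\int K\,dw^+-\int K\,dw^->2\eps$. Apply Proposition~\ref{prop:super} to each, with $\delta$ small. The two resulting pairs give the scheme identical information, while their values of $\GSW^2$ differ by more than $2\eps$. The error exceeds $\eps$ on one of them.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $e^{-cD}\le\eps\le c$. If $\widetilde K(x,y)=\sum_{i=1}^nf_i(x)h_i(y)$ satisfies $|K-\widetilde K|\le\eps$ on $\Omega^2$, then $n\ge cD\eps^{-2}\log^{-9}(1/\eps)$.
\end{lemma}
The proof is in Appendix~\ref{app:rank}.

\begin{remark}
The duality step follows a classical pattern in information-based complexity~\cite{novak}, which Proposition~\ref{prop:super} makes available for transport costs. The resulting measures can have very large moments of order above $2m$. Such measures are not needed against rules of the form $\sum_lc_lF_{\mu,\nu}(\theta_l)+f(\mu)+h(\nu)$, with arbitrary real weights and arbitrary functionals $f,h$. For these rules, Lemma~\ref{lem:rank} gives the same bound already on the two-point measures $\zeta_x,\zeta_y$ with $x,y\in\Omega$.
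\end{remark}

\section{Adaptive Projections}\label{sec:ad}
The preceding proof chooses the common answers after seeing all the projections. Against an adaptive scheme, we must commit to the answers first and then find two different pairs that produce them. We find the second pair by a finite form of Eldan's stochastic localization~\cite{eldan13}, used to trade variance against entropy as in~\cite{eldan20}.

\begin{theorem}\label{thm:ad}
If $e^{-cD}\le\eps\le c$, then
\[
L_{\sf ad}(\eps)\ge\frac{cD}{\eps\log^{3/2}(1/\eps)}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Take the $M$ points of Lemma~\ref{lem:entropy}(ii). We show that if $M$ exceeds a universal constant and $\log M\le L\le M^{1/8}$, then every scheme with $L$ projections has error at least
\begin{equation}\label{eq:aderr}
c\,\frac{\log M}{L}\,\log^{-3/2}\Big(\frac{2L}{\log M}\Big).
\end{equation}
The theorem follows on taking $L=\lfloor c'\eps^{-1}\log^{-3/2}(1/\eps)\log M\rfloor$ with $c'$ small. Indeed, when $\eps\ge M^{-1/16}$ and $\eps$ is small enough, this $L$ lies in the stated range and~\eqref{eq:aderr} exceeds $\eps$.

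\vspace{0.5em}\noindent
\textbf{Choosing the answers:} Surround the $M$ points by disjoint relatively open cells $O_a\subset\Omega$, so small that $|\rho(x,y)|\le0.995$ whenever $x$ and $y$ lie in different cells. Let $\lambda_0$ be the radial projection onto $\Omega$ of an absolutely continuous measure, chosen so that $\lambda_0(O_a)=1/M$ for each $a$. Put $t_*=\log M/(8L)$.

Run the scheme with zero means and with both second moment matrices equal to $\int UU^\top d\lambda_0$. Answer each query $\theta$ by
\begin{equation}\label{eq:answer}
2e^{-t_*}\Var_{\lambda_0}|g^\theta| .
\end{equation}
This determines the queries $\Theta=\{\theta_1,\dots,\theta_L\}$. Write $\Phi_l=|g^{\theta_l}|$, and note that $\lambda_0(\Omega_\Theta)=1$. In finite dimensions, the mean of a bounded random vector lies in the convex hull of its values on any set of probability one. Hence some finitely supported probability measure $\lambda$ on $\Omega_\Theta\cap\bigcup_aO_a$ gives the same integrals as $\lambda_0$ to $UU^\top$, to each $\Phi_l$ and to each $\mathbf 1_{O_a}$. In particular, $\Var_\lambda\Phi_l=\Var_{\lambda_0}\Phi_l$.

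\vspace{0.5em}\noindent
\textbf{Bounding what a subspace can capture:} Let $\Psi(x)\in L^2(\gamma_q)$ be the function $\theta\mapsto|g^\theta(x)|$, so that $K(x,y)=\|\Psi(x)-\Psi(y)\|^2$. Put $\eta=\log M/(128L)$, and let $k$ be the least integer with $0.995^{2k}\le\eta$. Then $k\le C\log(2L/\log M)$.

Let $\Pi$ be the orthogonal projection onto the Hermite components of degree at least $2k$. By the Hermite expansion of the absolute value and~\eqref{eq:taylor},
\[
\langle\Pi\Psi(x),\Pi\Psi(y)\rangle=\sum_{i\ge k}a_i\rho(x,y)^{2i}.
\]
Thus the vectors $\psi(x)=\Pi\Psi(x)/\sqrt{b_k}$ have norm one, and their inner products across different cells are at most $\eta$.

Let $W\subset L^2(\gamma_q)$ be a subspace of dimension at most $L+1$. By Lemma~\ref{lem:cap} below, the number of cells containing a point with $\dist^2(\psi(x),\Pi W)\le1/2$ is at most $CLM^{1/4}\le\sqrt M$. On all other cells, $\dist^2(\Psi(x),W)\ge b_k/2$. We apply the entropy inequality $\pi(A)\log(1/\lambda(A))\le\KL(\pi\|\lambda)+\log2$ to the union of the exceptional cells. For every probability measure $\pi$ on the support of $\lambda$, this gives
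\begin{equation}\label{eq:residual}
\int\dist^2(\Psi,W)\,d\pi\ge\frac{b_k}2\Big(1-\frac{2\KL(\pi\|\lambda)+2\log2}{\log M}\Big).
\end{equation}

\vspace{0.5em}\noindent
\textbf{Localizing $\lambda$:} Call $t\in[0,t_*]$ \emph{attainable} if some random probability measure $\pi$ with $\E\pi=\lambda$ satisfies
\begin{equation}\label{eq:attain}
\begin{gathered}
\E\Var_\pi\Phi_l=e^{-t}\Var_\lambda\Phi_l\quad(1\le l\le L),\qquad \E\KL(\pi\|\lambda)\le Lt,\\
\E\Var_\pi\Psi\ge e^{-t}\Var_\lambda\Psi+(1-e^{-t})\,b_k/4 .
\end{gathered}
\end{equation}
The value $0$ is attainable. The functions of $\pi$ involved are continuous on a finite-dimensional simplex, so the attainable set is closed. To prove that $t_*$ is attainable, it suffices to show that any attainable $t<t_*$ can be increased.

By Carath\'eodory's theorem, we may assume that $\pi$ takes finitely many values. Given $\pi$, take an orthonormal basis in $L^2(\pi)$ of the span of the centered functions $\Phi_l-\int\Phi_l\,d\pi$. Pad it with zero functions to obtain $\phi_1,\dots,\phi_L$. Choose a uniform index $j$ and an independent uniform sign $\sigma$, and set
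\[
\pi'=(1+\sigma\sqrt{hL}\,\phi_j)\,\pi .
\]
For all small $h>0$ this is a probability measure, and $\E[\pi'\mid\pi]=\pi$. Since relative entropy is at most the $\chi^2$ divergence,
\[
\E[\KL(\pi'\|\lambda)\mid\pi]=\KL(\pi\|\lambda)+\E[\KL(\pi'\|\pi)\mid\pi]\le\KL(\pi\|\lambda)+hL .
\]
For a Hilbert-valued $f$, let $\hat f=\int f\,d\pi+\sum_i\phi_i\int\phi_if\,d\pi$. The law of total variance and Pythagoras' theorem give
\[
\E[\Var_{\pi'}f\mid\pi]=\Var_\pi f-h\sum_i\Big\|\int\phi_if\,d\pi\Big\|^2=(1-h)\Var_\pi f+h\int\|f-\hat f\|^2d\pi .
\]
For $f=\Phi_l$, the last integral vanishes. For $f=\Psi$, the function $\hat f$ takes values in a subspace of dimension at most $L+1$. Since $\E\KL(\pi\|\lambda)\le\frac18\log M$, inequality~\eqref{eq:residual} shows that the last integral has expectation at least $b_k/4$ when $M\ge256$. Therefore $\pi'$ satisfies~\eqref{eq:attain} at $t'=t-\log(1-h)\ge t+h$. This proves that $t_*$ is attainable.

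\vspace{0.5em}\noindent
\textbf{Constructing the two pairs:} Take a finitely valued $\pi$ that attains $t_*$. Let $\lambda_\Delta$ be the law of $(x,x)$ for $x\sim\lambda$, and put
\[
w^+=\E[\pi\otimes\pi],\qquad w^-=e^{-t_*}\lambda\otimes\lambda+(1-e^{-t_*})\lambda_\Delta .
\]
All marginals of $w^+$ and $w^-$ equal $\lambda$. Under either measure, the integral of $(\Phi_l(x)-\Phi_l(y))^2$ is the answer~\eqref{eq:answer} to $\theta_l$. On the other hand,
\[
\int K\,dw^+-\int K\,dw^-=2\E\Var_\pi\Psi-2e^{-t_*}\Var_\lambda\Psi\ge(1-e^{-t_*})\frac{b_k}2\ge\frac{t_*b_k}4 .
\]
Proposition~\ref{prop:super} turns $w^\pm$ into two pairs of measures. By induction on $l$, on both pairs the scheme asks $\theta_l$ and receives~\eqref{eq:answer}, so its outputs coincide. Letting $\delta\to0$ shows that its error is at least $t_*b_k/8$. Together with~\eqref{eq:taylor}, this proves~\eqref{eq:aderr}.
\end{proof}

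\begin{lemma}\label{lem:cap}
Let $0<\eta\le1/16$, and let $\psi_1,\dots,\psi_N$ be unit vectors in a Hilbert space with pairwise inner products at most $\eta$. If a subspace $W$ of dimension at most $n$ satisfies $\dist^2(\psi_a,W)\le1/2$ for all $a$, then $N\le C\eta^{-1}e^{16\eta n}$.
\end{lemma}
The proof is in Appendix~\ref{app:cap}.

\section{A Matching Fast Approximation}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/4$ and $L=\lceil CD\eps^{-2}\log^5(1/\eps)\rceil$.
\begin{itemize}
\item[(i)] With probability at least $3/4$, independent $\theta_1,\dots,\theta_L\sim\gamma_q$ satisfy
\begin{equation}\label{eq:unif}
\sup_{\mu,\nu\in\mathcal M}\Big|\frac1L\sum_{l=1}^LF_{\mu,\nu}(\theta_l)-\GSW^2(\mu,\nu)\Big|\le\eps .
\end{equation}
\item[(ii)] There are $\theta_1,\dots,\theta_L$ satisfying~\eqref{eq:unif} for which all the values $g^{\theta_l}(x)$ can be computed from $x$ using $(dm/\eps)^C$ arithmetic operations and stored real numbers.
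\end{itemize}
\end{theorem}

\begin{corollary}
Fix a sufficiently small $\eps>0$. As $D\to\infty$, both $L_{\sf fix}(\eps)$ and $L_{\sf ad}(\eps)$ are of exact order $D$. This order is
\[
d\ \ (m=1),\qquad d\log m\ \ (3\le m\le d),\qquad d\log d\ \ (d\le m\le e^d),\qquad d\log\log m\ \ (m\ge e^d).
\]
For fixed $m$ and $a>0$, we have $L_{\sf fix}(d^{-a})=d^{1+2a+o(1)}$ and $L_{\sf ad}(d^{-a})\ge d^{1+a-o(1)}$ as $d\to\infty$.
\end{corollary}

\begin{remark}
For empirical measures on $N$ points, part (ii) costs $(dm/\eps)^CN\log(2N)$ operations, whereas~\cite{le} evaluates $q$ monomials at each point. The exponent $C$ in our proof is large. When its weights are held fixed, the neural network type function of~\cite{le} is a linear slice composed with an almost surely invertible matrix. The case $m=1$ of our theorems then applies to the transformed measures.
\end{remark}

The proof uses three lemmas, which are proved in Appendices~\ref{app:unif}--\ref{app:sketch}. For a compact subset $T$ of a Euclidean unit sphere, let $\mathcal M(T)$ consist of the probability measures on $\{ru:r\ge0,\ u\in T\}$ with second moment at most one. We write $G$ for a standard Gaussian vector of the appropriate dimension. We write $f_{\alpha,\beta}(G)$ for the squared $W_2$ distance between the images of $\alpha$ and $\beta$ under $\langle G,\cdot\rangle$. Throughout, $0<\eps\le1/4$.

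\begin{lemma}\label{lem:unif}
Let $H\ge\log(1/\eps)$. Suppose that $T$ has an $\eps$-net of size at most $e^H$ and that $\E\sup_{u\in T}\langle G,u\rangle\le\sqrt H$. Let $L\ge H\eps^{-2}\log^4(1/\eps)$. With probability at least $3/4$, independent copies $G_1,\dots,G_L$ of $G$ satisfy
\[
\Big|\frac1L\sum_lf_{\alpha,\beta}(G_l)-\E f_{\alpha,\beta}(G)\Big|\le C\eps\qquad\text{for all }\alpha,\beta\in\mathcal M(T).
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $u\mapsto u'$ be a continuous map from $T$ to a Euclidean unit sphere that changes every inner product by at most $\eps^{34}$. If $\alpha',\beta'$ are the images of $\alpha,\beta\in\mathcal M(T)$ under $ru\mapsto ru'$, then $|\E f_{\alpha,\beta}(G)-\E f_{\alpha',\beta'}(G)|\le C\eps$.
\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $0<\eta\le1/4$ and $R=(4\sqrt m)^d$. There is a linear map $S:\R^q\to\R^p$, with $p\le(dm/\eta)^C$ and $\|S\|\le R$, such that $|\langle Su,Sv\rangle-\langle u,v\rangle|\le\eta$ for all $u,v\in T_{d,m}$. The vector $SU(x)$ can be computed using $(dm/\eta)^C$ arithmetic operations and stored real numbers.
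\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to obtain error $C\eps$. Let $\alpha,\beta\in\mathcal M(T_{d,m})$ be the images of $\mu,\nu$ under $U/\sqrt q$. Then $F_{\mu,\nu}(G/\sqrt q)=f_{\alpha,\beta}(G)$.

\vspace{0.5em}\noindent
\textbf{Part (i).} Lemma~\ref{lem:entropy}(i) and Dudley's inequality give $\E\sup_{u\in T_{d,m}}\langle G,u\rangle\le C\sqrt D$. Apply Lemma~\ref{lem:unif} with $H=CD\log(1/\eps)$.

\vspace{0.5em}\noindent
\textbf{Part (ii).} Take $S$ from Lemma~\ref{lem:sketch} with $\eta=\min\{\eps^{35},1/\log R\}$. Put $u'=Su/\|Su\|$ and $T'=\{u':u\in T_{d,m}\}$. Then
\[
\|Su-u'\|\le\eta,\qquad|\langle u',v'\rangle-\langle u,v\rangle|\le2\eta,\qquad\|u'-v'\|\le3R\|u-v\| .
\]
For $\delta\ge4\sqrt\eta$, the image of a $\delta/2$-net of $T_{d,m}$ is therefore a $\delta$-net of $T'$. For every $\delta$, so is the image of a $\delta/(3R)$-net. Dudley's inequality gives
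\[
\E\sup_{v\in T'}\langle G,v\rangle\le C\sqrt D\,(1+\sqrt{\eta\log R})\le C\sqrt D .
\]
Hence Lemma~\ref{lem:unif} applies to $T'$ with $H=CD\log(1/\eps)$. Fix vectors $G_l\in\R^p$ that satisfy its conclusion, and put $\theta_l=S^\top G_l/\sqrt q$. The values $g^{\theta_l}(x)=\langle G_l,SU(x)\rangle/\sqrt q$ have the required cost.

The measures $S_\sharp\alpha$ and $S_\sharp\beta$ lie on the cone over $T'$ and have second moments at most $2$. By homogeneity, $L^{-1}\sum_lF_{\mu,\nu}(\theta_l)$ is within $C\eps$ of $\E f_{S_\sharp\alpha,S_\sharp\beta}(G)$. Moving $rSu$ to $ru'$ displaces each measure by at most $\eta$ in $W_2$, so this expectation is within $C\eta$ of $\E f_{\alpha',\beta'}(G)$. By Lemma~\ref{lem:stable}, the latter is within $C\eps$ of $\GSW^2(\mu,\nu)$.
\end{proof}

\section{Conclusion}\label{sec:conc}
Without assumptions on the data, a deterministic approximation of the squared polynomial GSW distance needs $D/\eps^2$ fixed projections, up to powers of $\log(1/\eps)$, and this many suffice. Adaptivity does not remove the factor $D$. We have not determined the exponent of $1/\eps$ for adaptive schemes, which lies between $1$ and $2$. For the unsquared distance our lower bounds apply, but~\eqref{eq:unif} matches them only when the distance is bounded away from zero. Finally, the projections in Theorem~\ref{thm:upper} come from a single random draw that then serves for all data, and an explicit construction remains open.

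\appendix
\section{Missing Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
Let $U_k(x)$ be the vector of monomials of degree $k$. Any directional derivative of $u$ has norm at most that of the same derivative of $U$, divided by $\|U\|$.

\vspace{0.5em}\noindent
\textbf{Part (i), $m\le d$.} By the Cauchy--Schwarz inequality and $\sum_i\alpha_i^2\le m^2$,
\[
\|\partial_vU(x)\|^2=\sum_{|\alpha|=m}\Big(\sum_{i:\alpha_i\ge1}\alpha_iv_ix^{\alpha-e_i}\Big)^2\le m^2\|v\|^2\|U_{m-1}(x)\|^2 .
\]
A monomial of degree $m$ involves at most $m$ variables, so $\|x\|^2\|U_{m-1}(x)\|^2\le m\|U(x)\|^2$. Thus $u$ is $m^{3/2}$-Lipschitz on the unit sphere with its geodesic metric. This gives a $\delta$-net of size $(Cm^{3/2}/\delta)^d$, which suffices.

\vspace{0.5em}\noindent
\textbf{Part (i), $m>d$.} We may take $x$ on one of the $2d$ faces of $[-1,1]^d$. Some coordinate then has absolute value one, so $\|U_{m-k}(x)\|\le\|U(x)\|$ for $0\le k\le m$. Using $\alpha_i^2=\sum_{k=1}^{\alpha_i}(2k-1)$, we get
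\[
\|\partial_iU(x)\|^2=\sum_{k=1}^m(2k-1)x_i^{2k-2}\|U_{m-k}(x)\|^2\le\|U(x)\|^2\min\{m,(1-|x_i|)^{-1}\}^2 .
\]
The integral of $\min\{m,(1-|s|)^{-1}\}$ over $[-1,1]$ is $2(1+\log m)$. Split $[-1,1]$ into at most $3d(1+\log m)/\delta$ intervals, on each of which this integral is at most $\delta/d$. Products of these intervals divide each face into boxes whose images under $u$ have diameter at most $\delta$. This gives a net of size at most $2d\,(3d(1+\log m)/\delta)^{d-1}$, which suffices.

\vspace{0.5em}\noindent
\textbf{Part (ii).} Put $n=d-1$. It is enough to find nonzero points, since they can be rescaled to lie in $\Omega$. For $a\in\R^n$, let $x(a)=(\tanh a_1,\dots,\tanh a_n,1)$. Define a vector $v(a)$, indexed by $\beta\in\{0,1,\dots\}^n$, by $v(a)_\beta=\prod_i(\tanh a_i)^{\beta_i}/\cosh a_i$. Summing geometric series gives
\[
\langle v(a),v(b)\rangle=\prod_i\frac1{\cosh(a_i-b_i)},\qquad\sum_\beta|\beta|\,v(a)_\beta^2=\sum_i\sinh^2a_i .
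\]
The vector $u(x(a))$ is the normalized restriction of the unit vector $v(a)$ to $|\beta|\le m$.

Define $\ell>0$ by $\sinh^2\ell=m/(200n)$. For $a\in[-\ell,\ell]^n$, Markov's inequality shows that the discarded part of $v(a)$ has squared norm at most $1/200$. Hence $\|u(x(a))-v(a)\|\le0.1$. If $a,b$ lie in this cube and $\|a-b\|\ge2$, then $\prod_i\cosh(a_i-b_i)\ge3$, so $|\rho(x(a),x(b))|\le1/3+0.2$. By comparison of volumes, the cube contains a $2$-separated set of size at least $(\ell\sqrt n/5)^n$.

Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives both
\[
\ell\sqrt n\ge c\sqrt{\min\{m,d\}}\qquad\text{and}\qquad\ell\sqrt n\ge\operatorname{arsinh}\sqrt{m/200}\ge c\log m .
\]
Thus $(\ell\sqrt n)^3\ge c\min\{m,d\}\log m$. This proves the claim when $m$ exceeds a universal constant $m_0$.

For $m\le m_0$ we have $D\le Cd$. Take the points $x=(z,1)$, where $z$ ranges over a $1/4$-separated set of at least $2^n$ points in the ball of radius $1/2$. Then $1\le\|U(x)\|^2\le\prod_i(1-z_i^2)^{-1}\le4/3$. The coordinates of $u=u(x)$ include $s=1/\|U(x)\|\ge\sqrt3/2$ and those of $sz$. For two distinct such points, $\|u+u'\|\ge\sqrt3$ and
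\[
\sqrt3/8\le s\|z-z'\|\le\|sz-s'z'\|+|s-s'|/2\le\tfrac32\|u-u'\| .
\]
It follows that $|\langle u,u'\rangle|\le1-1/96<0.99$.\qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Apply Lemma~\ref{lem:entropy}(ii) in dimension $d-1$, noting that $D(d-1,m)\ge cD(d,m)$. After rescaling, we obtain $M\ge e^{cD}$ points $x_a\in\Omega$ whose last coordinate is zero. Their correlations $\rho_{ab}=\rho(x_a,x_b)$ satisfy $|\rho_{ab}|\le0.99$ for $a\ne b$.

For each $b$ and each $s\in[0,1]$, there is $y_b(s)\in\Omega$ such that
\[
\rho(x_a,y_b(s))=s\rho_{ab}\qquad\text{for all }a .
\]
Indeed, $y=(1-t)x_b+te_d$ satisfies this identity with $s=(1-t)^m\|U(x_b)\|/\|U(y)\|$. This value moves continuously from $1$ to $0$ as $t$ goes from $0$ to $1$, and $y$ can be rescaled to lie in $\Omega$.

Let $k\le C\log(1/\eps)$ be the least integer with $0.99^{2k}\le\eps$. For a function $f$ on $[0,1]$, put
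\[
\Lambda f=\frac1{2k}\sum_{j=0}^{2k-1}(-1)^jf\Big(\Big|\cos\frac{\pi j}{2k}\Big|\Big),
\]
so that $|\Lambda f|\le\sup|f|$. Let $f$ be the even polynomial with $f(\cos\phi)=\cos2i\phi$. A sum over roots of unity shows that $\Lambda f=1$ if $i\equiv k\pmod{2k}$, and $\Lambda f=0$ otherwise. In particular, $\Lambda$ annihilates all even polynomials of degree less than $2k$. From~\eqref{eq:fourier} and~\eqref{eq:taylor}, we obtain
\[
\Lambda\kappa\ge\frac{16}{\pi^2(4k^2-1)^2}\ge\frac1{10k^4},\qquad
\big|\Lambda[s\mapsto\kappa(s\rho_{ab})]\big|\le\sum_{i\ge k}a_i\rho_{ab}^{2i}\le\eps\quad(a\ne b).
\]

Now consider the matrix
\[
Q_{ab}=-\Lambda[s\mapsto\widetilde K(x_a,y_b(s))]=-\sum_{i=1}^nf_i(x_a)\,\Lambda[h_i\circ y_b],
\]
which has rank at most $n$. Its entries are within $\eps$ of $2\Lambda[s\mapsto\kappa(s\rho_{ab})]$. Thus $|Q_{ab}|\le3\eps$ for $a\ne b$, and $Q_{aa}\ge1/(10k^4)$ when $\eps$ is small. Divide each row by its diagonal entry. The off-diagonal entries are then at most $\eta=30k^4\eps$ in absolute value, and $M^{-1/2}\le\eps\le\eta<1/2$ in the assumed range. Theorem~\ref{thm:alon} gives $n\ge c\log M/(k^8\eps^2\log(1/\eps))$.\qed

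\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
We use the random cap argument of Elias and Bassalygo from coding theory. Let $z=G/\|G\|$, where $G$ is standard Gaussian in $W$. Fix $a$, and take the projection of $\psi_a$ onto $W$ as the first coordinate direction. With probability at least $ce^{-16\eta n}$, the first coordinate of $G$ is at least $4\sqrt{\eta n}$ and the remaining coordinates have squared norm at most $2n$. On this event $z_1\ge2\sqrt\eta$, and so $\langle z,\psi_a\rangle\ge\sqrt{2\eta}$.

Conversely, suppose that $N_0$ of the vectors satisfy this last inequality for a given $z$. The squared norm of their sum is at least $2\eta N_0^2$ and at most $N_0+\eta N_0^2$, so $N_0\le1/\eta$. Taking expectations gives $cNe^{-16\eta n}\le1/\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}
We begin with a comparison that also serves for Lemma~\ref{lem:stable}. Let $\alpha,\beta\in\mathcal M(T)$, and let $Z:T\to\R$ be bounded and measurable. Let $(X,Y)$ be the monotone coupling of the laws of $rZ_u$ under $\alpha$ and under $\beta$, and let $f(Z)$ be its quadratic cost. For jointly distributed random functions $Z,Z'$, the triangle inequality gives
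\begin{equation}\label{eq:triangle}
\big|(\E f(Z))^{1/2}-(\E f(Z'))^{1/2}\big|\le2\sup_{u\in T}\big(\E(Z_u-Z_u')^2\big)^{1/2}.
\end{equation}
Suppose now that $|Z|\le B$. For signs $\sigma,\sigma'$ and for $s,t>0$, put
\[
a=\alpha\{\sigma rZ_u>s\},\quad b=\beta\{\sigma'rZ_u>t\},\quad A=\alpha\{Br>s\},\quad A'=\beta\{Br>t\}.
\]
Let $J(Z)$ be the probability under the coupling that $\sigma X>s$ and $\sigma'Y>t$. It equals $\min\{a,b\}$ if $\sigma=\sigma'$, and $(a+b-1)_+$ otherwise. In both cases $0\le J\le\min\{A,A'\}$.

\begin{lemma}\label{lem:layer}
Let $Z,Z'$ be random functions bounded by $B$. Suppose that $|\E J(Z)-\E J(Z')|\le\eta\sqrt{AA'}$ for all $\alpha,\beta,\sigma,\sigma',s,t$. Then $|\E f(Z)-\E f(Z')|\le CB^2\eta\log(2+1/\eta)$ for all $\alpha,\beta\in\mathcal M(T)$.
\end{lemma}
\begin{proof}
The mean of $XY$ under the coupling is $\sum_{\sigma,\sigma'}\sigma\sigma'\iint J\,ds\,dt$. The means of $X^2$ and $Y^2$ have the same form, for the pairs $(\alpha,\alpha)$ and $(\beta,\beta)$. It therefore suffices to bound $\iint\min\{\eta\sqrt{AA'},A,A'\}\,ds\,dt$.

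For $j\ge0$, let $s_j$ be the length of the interval $\{s>0:2^{-j-1}<A\le2^{-j}\}$. Define $t_k$ from $A'$ in the same way. Then $\sum_j2^{-j-1}s_j^2\le\int_0^\infty2sA\,ds\le B^2$, and likewise for $t_k$. By Young's convolution inequality, the double integral is at most
\[
\sum_{j,k}(2^{-j/2}s_j)(2^{-k/2}t_k)\min\{\eta,2^{-|j-k|/2}\}\le2B^2\sum_{i\in\mathbb Z}\min\{\eta,2^{-|i|/2}\}\le CB^2\eta\log(2+1/\eta).\qedhere
\]
\end{proof}

We now prove Lemma~\ref{lem:unif}. Write $P$ for expectation over $G$, and $P_L$ for the average over $G_1,\dots,G_L$.

\vspace{0.5em}\noindent
\textbf{Discretizing the process:} Put $B=\sqrt{8\log(1/\eps)}$, and let $\tilde u$ be a nearest net point to $u$. Let $Z_u$ be $\langle G,\tilde u\rangle$ clipped to $[-B,B]$ and then rounded towards zero to a multiple of $\eps$. The error $\Delta_u=\langle G,u\rangle-Z_u$ satisfies
\[
|\Delta_u|\le|\langle G,u-\tilde u\rangle|+\xi_{\tilde u}+\eps,\qquad \xi_{\tilde u}:=(|\langle G,\tilde u\rangle|-B)_+ .
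\]
The vectors $u-\tilde u$ have norm at most $\eps$ and form a set of Gaussian width at most $2\sqrt H$. Chevet's inequality therefore gives
\[
\E\sup_u\big(P_L\langle G,u-\tilde u\rangle^2\big)^{1/2}\le C(\eps+\sqrt{H/L}).
\]
A Gaussian integral gives $Pe^{\xi_{\tilde u}^2/4}\le1+\sqrt2e^{-B^2/4}=1+\sqrt2\eps^2$. Hence $P\xi_{\tilde u}^2\le C\eps^2$. By Jensen's inequality and a sum over the net, we also have $\E\max_{\tilde u}P_L\xi_{\tilde u}^2\le4H/L+C\eps^2$. Consequently, with probability at least $0.9$,
\begin{equation}\label{eq:disc}
\sup_uP\Delta_u^2+\sup_uP_L\Delta_u^2\le C\eps^2 .
\end{equation}

\vspace{0.5em}\noindent
\textbf{Bounding the minima:} Let $\mathcal H$ be the family of functions of $G$ of the form $\mathbf 1\{Z_u\in I\}$, where $u\in T$ and $I$ is a half-line. It contains $0$ and $1$, is closed under $h\mapsto1-h$, and satisfies $\log|\mathcal H|\le CH$. We claim that, with probability at least $0.9$,
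\begin{equation}\label{eq:min}
|(P_L-P)\min\{a,b\}|\le C\sqrt{AA'H/L}\quad\text{for all }A,A'>0,\ a\in A\conv\mathcal H,\ b\in A'\conv\mathcal H .
\end{equation}
By symmetry and homogeneity, and since $0\in\mathcal H$, it is enough to treat $A'=1$ and $A=n$ for positive integers $n$.

The function $\tilde a=1-(1-a/n)^n$ is the expected maximum of $n$ independent random elements of $\mathcal H$. It thus lies in the convex hull of a fixed family of at most $|\mathcal H|^n$ indicators. The derivative of $a\mapsto\tilde a$ is at least $1/e$ on $[0,1]$, so $\min\{a,1\}$ is an $e$-Lipschitz function of $\tilde a$ that vanishes at zero. Since $b\le1$,
\[
2\min\{a,b\}=\min\{a,1\}+b-|\min\{a,1\}-b| .
\]
Symmetrization, the contraction principle and the maximal inequality for finite classes now give
\[
\E\sup_{a,b}|(P_L-P)\min\{a,b\}|\le C\sqrt{nH/L}.
\]
The functions $\min\{a,b\}$ take values in $[0,1]$. By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{2n/L}$ with probability at most $e^{-4n}$. Summing over $n$ proves~\eqref{eq:min}.

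\vspace{0.5em}\noindent
\textbf{Combining the bounds:} Assume~\eqref{eq:disc} and~\eqref{eq:min}. The functions $a$ and $b$ in the definition of $J$ lie in $A\conv\mathcal H$ and $A'\conv\mathcal H$, respectively. If $\sigma=\sigma'$, then~\eqref{eq:min} applies to $J$ directly. Otherwise, assume by symmetry that $A\le A'$. Then $J=0$ unless $A'>1/2$, and
\[
J=\min\{a,1\}-\min\{a,1-b\},\qquad\text{with }1,\ 1-b\in\conv\mathcal H .
\]
In every case, $|(P_L-P)J|\le C\sqrt{AA'H/L}$.

Lemma~\ref{lem:layer} with $\eta=C\eps/\log^2(1/\eps)$ gives $|(P_L-P)f(Z)|\le C\eps$. Finally, we pass from $Z_u$ back to $\langle G,u\rangle$ by applying~\eqref{eq:triangle} and~\eqref{eq:disc} under both $P$ and $P_L$. Since $Pf_{\alpha,\beta}\le4$, this yields $|(P_L-P)f_{\alpha,\beta}|\le C\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}
Keep $B=\sqrt{8\log(1/\eps)}$. Let $Z_u$ and $Z'_u$ be the Gaussian processes $\langle G,u\rangle$ and $\langle G,u'\rangle$, each clipped to $[-B,B]$. By~\eqref{eq:triangle}, clipping changes each of the two expected costs by at most $C\eps$.

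Fix $\alpha,\beta,\sigma,\sigma',s,t$ with $AA'>0$, and put $n=\lceil\eps^{-8}\rceil$, so that $\eps^{34}\le n^{-4}$. The function $a/A$ is the average of $\mathbf 1\{\sigma\langle G,u\rangle>s/r\}$ under $\alpha(\cdot\mid Br>s)$. Replace this average by the average over $n$ independent sample points, and treat $b/A'$ in the same way. Use the same points for $Z$ and $Z'$. Since $J$ is $1$-Lipschitz in each of $a$ and $b$, both $\E J(Z)$ and $\E J(Z')$ change by at most $(A+A')/\sqrt n$.

Condition on the $2n$ points. The two unclipped Gaussian vectors have covariance matrices $\Gamma,\Gamma'$ whose entries differ by at most $n^{-4}$. The Powers--St{\o}rmer inequality~\cite{ps} bounds the squared Frobenius norm of $\Gamma^{1/2}-\Gamma'^{1/2}$ by the trace norm of $\Gamma-\Gamma'$, which is at most $4n^{-2}$. The vectors can therefore be coupled with mean squared distance at most $4n^{-2}$. A standard normal variable lies within $n^{-1/2}$ of a given threshold with probability at most $n^{-1/2}$. By Chebyshev's inequality, corresponding indicators thus disagree with probability at most $5n^{-1/2}$. In total,
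\[
|\E J(Z)-\E J(Z')|\le7(A+A')/\sqrt n .
\]
The left side is also at most $\min\{A,A'\}$. The geometric mean of the two bounds is at most $4\eps^2\sqrt{AA'}$, and Lemma~\ref{lem:layer} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
We adapt the recursive sketching of Ahle et al.~\cite{ahle}, adding one variable at a time. Let $V_{i,j}(x)$ be the vector of monomials of degree $j\le m$ in $x_1,\dots,x_i$. Then
\[
V_{1,j}=x_1^j,\qquad V_{i,j}=\bigoplus_{k=0}^jx_i^kV_{i-1,j-k},\qquad V_{d,m}=U .
\]
Let $S_{1,j}$ embed $\R$ isometrically in $\R^p$. For $i\ge2$, put $S_{i,j}=\Gamma_{i,j}\bigoplus_{k=0}^jS_{i-1,j-k}$, where $\Gamma_{i,j}$ is a $p\times(j+1)p$ matrix chosen below. Set $S=S_{d,m}$. The recursion
\begin{equation}\label{eq:rec}
S_{i,j}V_{i,j}(x)=\Gamma_{i,j}\bigoplus_{k=0}^jx_i^k\,S_{i-1,j-k}V_{i-1,j-k}(x)
\end{equation}
computes $SU(x)$ with $\mathcal O(dm^2p^2)$ operations and stored numbers.

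By Lemma~\ref{lem:entropy}(i), there is a set $\mathcal X\subset\Omega$ with $\log|\mathcal X|\le CD\log(R/\eta)$ whose image under $u$ is an $\eta/(8R^2)$-net of $T_{d,m}$. Put $\eta'=\eta/(4d)$ and $p=\lceil C\eta'^{-2}\log(2|\mathcal X|)\rceil$. We choose the matrices in order of increasing $i$, subject to two requirements. First, $\|\Gamma_{i,j}\|\le4\sqrt m$. Second, for any two of the inputs in~\eqref{eq:rec} with $x\in\mathcal X$, the matrix $\Gamma_{i,j}$ changes their inner product by at most $\eta'$ times the product of their norms. A matrix with independent $\mathcal N(0,1/p)$ entries meets both requirements with positive probability, by the Gaussian operator norm bound and the Johnson--Lindenstrauss lemma.

The first requirement gives $\|S\|\le R$. We claim that for $x,y\in\mathcal X$,
\[
|\langle S_{i,j}V_{i,j}(x),S_{i,j}V_{i,j}(y)\rangle-\langle V_{i,j}(x),V_{i,j}(y)\rangle|\le\delta_i\|V_{i,j}(x)\|\|V_{i,j}(y)\|,
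\]
where $\delta_i=(1+\eta')^{i-1}-1$. This holds for $i=1$. By the Cauchy--Schwarz inequality, the bound with $\delta_{i-1}$ passes to the direct sum in~\eqref{eq:rec}. Applying $\Gamma_{i,j}$ adds at most $\eta'(1+\delta_{i-1})$ to the constant, which proves the claim by induction.

Since $\delta_d\le\eta/2$, the map $S$ changes inner products between net points by at most $\eta/2$. Since $\|S^\top S-I\|\le R^2$, passing from the net to all of $T_{d,m}$ adds at most $\eta/4$.\qed

\end{document}
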